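\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{What the $k$-Means Criterion Determines about a Smooth Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a univariate distribution can be recovered from its elbow curve, the sequence of its optimal $k$-means costs. For positive densities on a compact interval with a square-integrable second derivative, we turn this into an inverse problem for a Sturm--Liouville potential, and solve it near the uniform law. There the elbow curve and a second sequence, which measures the asymmetry of the outermost cluster means, form a system of coordinates. Thus the elbow curve identifies a symmetric density in this neighborhood, while without symmetry infinitely many parameters remain free. In particular, there are densities with arbitrarily many modes that have exactly the costs of the uniform law for every $k$, and the same two-cluster split point. Infinitely many parameters also remain free on an open dense subset of the whole class. If discrete laws are allowed, every strictly convex sequence decreasing to zero is an elbow curve.
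\end{abstract}

\section{Introduction}

Let $X$ be a real random variable with law $P$ and finite variance, and let
\[
V_k=\inf_{z_1,\dots,z_k}E\min_j(X-z_j)^2,\qquad k\ge1 .
\]
We call $(V_k)$ the \emph{elbow curve} of $P$, and we call two laws \emph{twins} if their elbow curves coincide. Much of the methodology for detecting clusters rests on this sequence. Engelman and Hartigan (1969) and Hartigan (1978) test for clusters by comparing estimates of $V_1$ and $V_2$. Krzanowski and Lai (1988) and Sugar and James (2003) choose the number of clusters from successive values. The gap statistic of Tibshirani, Walther and Hastie (2001) compares the curve with that of a uniform law. Bharath, Pozdnyakov and Dey (2012) study the \emph{split point}, the probability of the lower cluster when $k=2$, for smooth distributions. They locate it as a zero of their cross-over function and propose it as a statistic for testing bimodality.

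Behind these procedures lies a question of identification. If the costs were known without error for every $k$, and the split point as well, what would be known about $P$? Could one at least tell whether it is unimodal?

The direct problem is well understood. The leading term of $V_k$ goes back to Panter and Dite (1951); see Graf and Luschgy (2000) for the theory, and Chakraborty, Roychowdhury and Sifuentes (2018) for tables. Less is known in the other direction. Liu and Pag\`es (2020) recover a law from its quantization error, but they use the error as a function of the centers, not just its minimum. Tibshirani, Walther and Hastie (2001) show that the uniform law minimizes $V_k/V_1$ among log-concave laws. We know of no earlier description of the laws with a given elbow curve.

We work mainly in the class $\cS$ of positive densities $f$ on a compact interval with $f''$ square integrable, taken up to translation. Our principal result, Theorem~\ref{th:local}, holds near the uniform law, and more generally near any member of $\cS$ for which $f^{-2/3}$ is a polynomial of degree at most two. There the elbow curve and one further sequence determine $f$, and the two sequences can be varied independently. The second sequence vanishes for symmetric laws, which are therefore locally determined by the elbow curve. Varying it produces twins of the uniform law that have split point $1/2$ and arbitrarily many modes (Corollary~\ref{cor:uniform}).

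Three results are not tied to these neighborhoods. Near every member of $\cS$, the same coordinates work after finitely many of them are replaced (Theorem~\ref{th:tail}). Every law in an open dense subset of $\cS$ lies on an infinite-dimensional manifold of twins (Theorem~\ref{th:generic}). Finally, every strictly convex sequence decreasing to zero is the elbow curve of a discrete law with almost all its mass on two points (Theorem~\ref{th:range}). The elbow curve of the normal law is one such sequence.

The plan of our analysis is borrowed from inverse Sturm--Liouville theory. There the Dirichlet eigenvalues determine a symmetric potential (Borg, 1946), and eigenvalues together with norming constants are coordinates (P\"oschel and Trubowitz, 1987). Our equation is nonlinear, so the complex-analytic tools of that theory are unavailable. The linearized problem couples each frequency to its multiples, as it does in the work of De Simoi, Kaloshin and Wei (2017) on the spectral rigidity of symmetric billiards.

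Section~\ref{sec:crit} puts the criterion in a normal form. Section~\ref{sec:main} contains the theorems, a verification in closed form and an example. Section~\ref{sec:disc} discusses the limits of the results.

\section{Clustering Criterion}\label{sec:crit}

\subsection{Assumptions}

Except in Theorem~\ref{th:range}, we assume the following.
\begin{description}
\item[A1.] $P$ has a density $f$ that is positive on a compact interval $[\alpha,\beta]$ and zero outside it.
\item[A2.] $f$ belongs to the Sobolev space $H^2(\alpha,\beta)$.
\end{description}
Then $f$ is $C^1$ on $[\alpha,\beta]$ and the quantile function is $C^2$. Let $\cS$ be the set of these laws, with translates identified. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\bar h=\int_0^1h$.

A $k$-partition is given by thresholds $\alpha=t_0<t_1<\dots<t_k=\beta$. Its cell means are $m_j=E(X\mid t_{j-1}<X<t_j)$, and its cost is $\sum_j\int_{t_{j-1}}^{t_j}(x-m_j)^2f(x)\,dx$. It is \emph{stationary} if it solves the cross-over equations
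\begin{equation}\label{eq:cross}
m_i+m_{i+1}-2t_i=0,\qquad 1\le i<k .
\end{equation}
The minimal cost is $V_k$. It is attained, it decreases strictly with $k$, and optimal partitions are stationary (Graf and Luschgy, 2000, Section 4). If $F$ is the distribution function, a split point is the value $F(t_1)$ at an optimal $2$-partition. When the optimal $k$-partition is unique, we define the \emph{margin ratio}
\[
R_k=\log\frac{\beta-m_k}{m_1-\alpha}.
\]
This is the second sequence mentioned in the Introduction.

\subsection{A Normal Form for the Criterion}

Put $c=(\int f^{1/3})^3$ and $s(x)=c^{-1/3}\int_\alpha^xf^{1/3}$. Let $x(s)$, $0\le s\le1$, be the inverse function, and let $u=x'$. Then $u$ is a positive element of $H^2(0,1)$, and
\begin{equation}\label{eq:u}
f(x(s))=c\,u(s)^{-3},\qquad f\,dx=c\,u^{-2}\,ds,\qquad c^{-1}=\int_0^1u^{-2}.
\end{equation}
Conversely, these formulas associate a member of $\cS$ with every positive $u\in H^2(0,1)$. We give $\cS$ the topology and differentiable structure of this open subset of $H^2$. Define the \emph{potential} and the \emph{tilt} by
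\[
q=u''/u,\qquad \tau=\log\{u(1)/u(0)\}.
\]
If $y=uw\in H_0^1(0,1)$, integration by parts gives $\int(y'^2+qy^2)=\int u^2w'^2$. Hence $q$ belongs to the open convex set
\[
\cQ=\Big\{q\in L^2(0,1):\int_0^1(y'^2+qy^2)>0\text{ for all nonzero }y\in H^1_0(0,1)\Big\}.
\]
For $q\in\cQ$, the problem $u''=qu$, $u(0)=1$, $u(1)=e^\tau$ has a unique solution. The quadratic form vanishes on its negative part, so $u\ge0$. A zero would be a double zero, so $u>0$. Exactly one positive multiple of this solution has a prescribed $c$. Thus
\[
(c,\tau,q)\in(0,\infty)\times\R\times\cQ
\]
are global smooth coordinates on $\cS$. Reflection replaces $(\tau,q)$ by $(-\tau,q(1-\cdot))$.

\begin{lemma}\label{lem:normal}
Let $0=s_0<\dots<s_k=1$ and $t_i=x(s_i)$. Let $y$ be the function that vanishes at the nodes $s_i$ and solves
\begin{equation}\label{eq:y}
-y''+qy=1
\end{equation}
between them. Then $y>0$ between the nodes, and the partition has cost $c\int_0^1y$. It is stationary if and only if $y'(s_i+)=-y'(s_i-)$ for $1\le i<k$.
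\end{lemma}

\begin{proof}
The solution is unique because $q\in\cQ$. On a cell $(a,b)$ with mean $m$, put
\begin{equation}\label{eq:explicit}
w(s)=\int_a^s(m-x)u^{-2},\qquad y=uw .
\end{equation}
Then $w(a)=w(b)=0$ and $w>0$ inside. Also $u(y''-qy)=(u^2w')'=-u$, which is \eqref{eq:y}. Next,
\[
\int_a^by=\int_a^bx'w=-\int_a^b(x-m)w'=\int_a^b(x-m)^2u^{-2},
\]
which gives the cost by \eqref{eq:u}. Finally,
\begin{equation}\label{eq:slopes}
y'(a+)=\frac{m-x(a)}{u(a)},\qquad y'(b-)=-\frac{x(b)-m}{u(b)},
\end{equation}
so the condition on the slopes is \eqref{eq:cross}.
\end{proof}

Let $E_k(q)$ be the minimum of $\int y$ over the nodes, and let $y_k$ be a minimizing function. By Lemma~\ref{lem:normal} and \eqref{eq:slopes},
\begin{equation}\label{eq:VR}
V_k=cE_k(q),\qquad R_k=\tau+\log\frac{|y_k'(1)|}{y_k'(0)} .
\end{equation}
The tilt does not appear in $V_k$. It does move the split point.

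\begin{corollary}\label{cor:tilt}
For every $P\in\cS$ and $p\in(0,1)$, some twin of $P$ in $\cS$ has $p$ as a split point.
\end{corollary}

\begin{proof}
As a function of $b$, the quantity $S(a,b)=u(a)u(b)\int_a^bu^{-2}$ solves $S''=qS$ with value $0$ and slope $1$ at $a$. So it depends only on $q$. By \eqref{eq:u}, the probability $p$ to the left of the node $s_1$ satisfies
\begin{equation}\label{eq:logit}
\log\frac p{1-p}=\tau+\log\frac{S(0,s_1)}{S(s_1,1)} .
\end{equation}
The optimal nodes depend only on $q$. Keep $(c,q)$ fixed and vary $\tau$.
\end{proof}

\begin{remark}
By \eqref{eq:u}, $2q=c^{2/3}(f^{-2/3})''$, with derivatives taken in $x$. The potential is therefore constant exactly when $f^{-2/3}$ is a polynomial of degree at most two. The constants in $\cQ$ are those greater than $-\pi^2$. The uniform law has $q=0$. Truncations of Student's law with two degrees of freedom have constant $q>0$. Untruncated, this is the law for which every $p$ is a split point, as in the example of Hartigan (1978).
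\end{remark}

\begin{remark}
The integral $\int y$ is the compliance of a loaded string pinned at the nodes. For the Laplacian without a potential, the optimal placement of such supports was studied by Buttazzo, Santambrogio and Varchon (2006).
\end{remark}

\section{Main Results}\label{sec:main}

We first remove the leading terms from \eqref{eq:VR}. Define
\[
\lambda_k(q)=k^4\Big(\frac1{12k^2}-E_k(q)\Big)-\frac{\bar q}{120},\qquad
\nu_k(q)=\frac k2\log\frac{|y_k'(1)|}{y_k'(0)},
\]
the second when the minimizer is unique. Then
\begin{equation}\label{eq:expansion}
V_k=\frac c{12k^2}-\frac c{k^4}\Big(\frac{\bar q}{120}+\lambda_k\Big),\qquad R_k=\tau+\frac{2\nu_k}k .
\end{equation}
For $q=0$ the optimal nodes are equally spaced, $\lambda_k=\nu_k=0$, and $k^4y_k(s)^2=g(ks)$, where
\begin{equation}\label{eq:g}
g(t)=\frac{\{t\}^2(1-\{t\})^2}4=\frac1{120}-\frac3{4\pi^4}\sum_{j\ge1}\frac{\cos2\pi jt}{j^4}
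\end{equation}
and $\{t\}$ is the fractional part. The function $g$ is $C^2$, and $g''$ is Lipschitz.

Two identities will be used repeatedly. First, fix the nodes and vary $q$ in the direction $h$. The variation $\dot y$ solves $-\dot y''+q\dot y=-hy$, so $\int\dot y=-\langle h,y^2\rangle$. By \eqref{eq:explicit}, $y$ is jointly continuous in $q$ and the nodes, even when nodes coalesce. The envelope theorem then shows that $E_k$ is $C^1$ on any open set where its minimizer is unique, with
\begin{equation}\label{eq:grad}
\nabla\lambda_k=k^4y_k^2-\tfrac1{120}.
\end{equation}
Second, at a stationary partition the function $H=y'^2/2+y$ is positive and continuous across the nodes, and \eqref{eq:y} gives
\begin{equation}\label{eq:H}
H'=qyy',\qquad y'(1)^2-y'(0)^2=\langle q,(y^2)'\rangle .
\end{equation}

Call $q$ \emph{$k$-regular} if the optimal $k$-partition is unique and the Hessian of the cost in the nodes is positive definite there. Every $q$ is $1$-regular.

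\begin{lemma}\label{lem:regular}
For each $k$, the $k$-regular potentials form an open dense subset of $\cQ$. On it, the optimal nodes, $\lambda_k$ and $\nu_k$ are $C^1$ functions of $q$.
\end{lemma}

\begin{proof}
The derivative of $\int y$ in $s_i$ is $y'(s_i-)^2-y'(s_i+)^2$. By \eqref{eq:slopes}, it is jointly $C^1$ in the nodes and $q$. Compactness of the closed simplex of nodes and the implicit function theorem give openness and differentiability.

For density, take a law $P$ with potential $q$, and an optimal partition with cell masses $P_j$. Put $w_i=f(t_i)(t_i-m_i)$ for $1\le i<k$. The Hessian of the cost in the thresholds is the nonnegative form
\begin{equation}\label{eq:hess}
4\sum_{i=1}^{k-1}w_iv_i^2-2\sum_{j=1}^k\frac{(w_{j-1}v_{j-1}+w_jv_j)^2}{P_j},
\end{equation}
where $w_0v_0=w_kv_k=0$. Let $P^*$ be an equal mixture of narrow smooth symmetric bumps centered at $m_1,\dots,m_k$ and supported inside the respective cells. If the bumps are narrow enough, the $m_j$ are the unique optimal centers for $P^*$. They are optimal for $P$, and hence uniquely optimal for $P+\epsilon P^*$.

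Passing to this measure leaves the $w_i$ unchanged and increases every $P_j$. The numerators in \eqref{eq:hess} vanish together only at $v=0$, so the form becomes positive definite. As $\epsilon\to0$ the normalized densities converge to $f$ in $H^2$, and the changes of variable $x(s)$ converge in $C^2$. Thus the functions $u$ converge in $H^2$ and the potentials converge to $q$.
\end{proof}

The next lemma is the main estimate. It compares the gradients at an arbitrary potential with those at $q=0$, for all large $k$ at once.

\begin{lemma}\label{lem:main}
Let $q_0\in\cQ$ and $\epsilon>0$. There are an open ball $U\subset\cQ$ centered at $q_0$ and an integer $K$ with the following properties. For $k>K$, each $q\in U$ has exactly one stationary $k$-partition, and $\lambda_k,\nu_k$ are $C^1$ on $U$. Moreover, throughout $U$,
\begin{equation}\label{eq:HS}
\sum_{k>K}\Big(\big\|\nabla\lambda_k-g(k\,\cdot)+\tfrac1{120}\big\|^2+\big\|\nabla\nu_k-g'(k\,\cdot)\big\|^2\Big)\le\epsilon^2 .
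\end{equation}
\end{lemma}

\begin{proof}
Let $U$ have a small radius $\delta$. Fix $q_1\in C^1[0,1]$ with $\|q_1-q_0\|\le\delta$, and write $q=q_1+r$, so that $\|r\|\le2\delta$ on $U$. Constants $C$, and those in $O(\cdot)$, depend only on $q_0$. Constants $C_\delta$ may also depend on $\delta$ and $q_1$. We take $\delta$ small and then $k$ large.

\emph{Step 1: phase equations.} We use a substitution of Pr\"ufer type. For a stationary $k$-partition put $\omega=(8H)^{-1/2}$, and on the $i$th cell put $\theta=i-\frac12-\omega y'$. Then $\theta$ is continuous, $\theta(s_i)=i$, and $i-1<\theta<i$ inside the cell. Also
\[
y=\frac{\{\theta\}(1-\{\theta\})}{2\omega^2},\qquad y^2=\frac{g(\theta)}{\omega^4},\qquad yy'=\frac{g'(\theta)}{2\omega^3}.
\]
Differentiating $\omega$ and $\theta$ with the help of \eqref{eq:y} and \eqref{eq:H} gives
\begin{equation}\label{eq:phase}
\theta'=\omega-\frac{8qg(\theta)}\omega,\qquad \omega'=-2qg'(\theta),\qquad\theta(0)=0,
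\end{equation}
and we have $\theta(1)=k$.

Some cell has length at most $1/k$. At its left end $\omega=1/(2y')\ge k/C$, by \eqref{eq:slopes}. The total variation of $\omega$ is at most $C$, so $\omega\ge1$ everywhere. Integrating the first equation now gives $|\omega(0)-k|<C_0$, where $C_0$ depends only on $q_0$.

In Steps 2 and 3 we consider all solutions of \eqref{eq:phase} with $|\omega(0)-k|<C_0$, whether or not $\theta(1)=k$. They exist on $[0,1]$, and with $e(s)=\theta(s)-ks$ they satisfy
\begin{equation}\label{eq:apriori}
\sup|\omega-k|\le C,\qquad\|e'\|\le C .
\end{equation}

\emph{Step 2: oscillatory integrals.} For $\phi=g'$ or $\phi=g''$, let
\[
I_\phi(s)=\int_0^sq\,\phi(\theta),\qquad J_{\phi,k}(s)=\int_0^sr(t)\phi(kt)\,dt .
\]
The function $\phi$ has a bounded primitive. Inserting $1=(\theta'-e')/k$, integrating the term with $\theta'$ by parts and using \eqref{eq:apriori}, we get $|\int_0^sq_1\phi(\theta)|\le C_\delta/k$. Since $\phi$ is bounded and Lipschitz,
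\begin{equation}\label{eq:I}
\sup|I_\phi|\le C\delta+\frac{C_\delta}k,\qquad
\|I_\phi\|\le\|J_{\phi,k}\|+C\delta\|e\|+\frac{C_\delta}k .
\end{equation}
The Fourier coefficients of $\phi$ are absolutely summable, and its mean is zero. Apply Bessel's inequality to $r1_{(0,s)}$ for each harmonic of $\phi$, and then the triangle inequality in $\ell^2$. This gives $\sum_kJ_{\phi,k}(s)^2\le C\|r\|^2$ for every $s$, whence
\begin{equation}\label{eq:J}
\sum_{k\ge1}\|J_{\phi,k}\|^2\le C\delta^2 .
\end{equation}

\emph{Step 3: the boundary condition.} Since $g$ is $C^2$, the solution of \eqref{eq:phase} is a $C^1$ function of $(\omega(0),q)$. Its variation $(\dot\theta,\dot\omega)$ in the direction $(z,h)$ satisfies $\dot\theta(0)=0$, $\dot\omega(0)=z$, and
\begin{align}
\dot\theta'&=\dot\omega+\frac{8qg(\theta)}{\omega^2}\dot\omega-\frac{8qg'(\theta)}\omega\dot\theta-\frac{8hg(\theta)}\omega,\label{eq:var1}\\
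\dot\omega'&=-2qg''(\theta)\dot\theta-2hg'(\theta).\label{eq:var2}
\end{align}
Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\sup|\dot\theta|+\sup|\dot\omega|+\|\dot\theta'\|\le C(|z|+\|h\|).
\end{equation}
Integrating \eqref{eq:var2} by parts,
\begin{equation}\label{eq:parts}
\dot\omega(s)=z-2I_{g''}(s)\dot\theta(s)+2\int_0^sI_{g''}\dot\theta'-2\int_0^shg'(\theta).
\end{equation}
Take $z=1$ and $h=0$. Then \eqref{eq:I}, \eqref{eq:gron} and \eqref{eq:parts} give $\dot\omega=1+O(\delta+C_\delta/k)$, and \eqref{eq:var1} gives $\dot\theta(1)\ge1/2$. So at most one value of $\omega(0)$ in our interval yields $\theta(1)=k$.

An optimal partition supplies such a value, and $\theta$ determines the nodes. The stationary partition is therefore unique, and \eqref{eq:grad} holds on $U$. By the implicit function theorem its $\omega(0)$ is $C^1$ in $q$, and so is
\[
\nu_k=\frac k2\log\frac{\omega(0)}{\omega(1)} .
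\]
Along this solution $\dot\theta(1)=0$. Linearity in $(z,h)$ and \eqref{eq:gron} then force $|z|\le C\|h\|$.

\emph{Step 4: the gradients.} For the stationary solution, $e(0)=e(1)=0$ and
\[
e'=\omega(0)-k-2I_{g'}-8qg(\theta)/\omega .
\]
Since $e'$ is orthogonal to constants, $\|e\|\le\|e'\|\le2\|I_{g'}\|+C/k$. Substitute \eqref{eq:I} and absorb the term $C\delta\|e\|$. The result is
\[
\|e\|+\|I_{g''}\|+\frac1k\le C\eta_k,\qquad \eta_k:=\|J_{g',k}\|+\|J_{g'',k}\|+\frac{C_\delta}k .
\]
As $k^4y_k^2=(k/\omega)^4g(\theta)$, the first norm in \eqref{eq:HS} is at most $C\eta_k$. For the second, \eqref{eq:apriori}, \eqref{eq:gron} and \eqref{eq:parts} give
\[
\langle\nabla\nu_k,h\rangle=\frac{\dot\omega(0)-\dot\omega(1)}2+O\Big(\frac{\|h\|}k\Big)
=\langle g'(\theta),h\rangle-\langle I_{g''},\dot\theta'\rangle+O\Big(\frac{\|h\|}k\Big).
\]
So that norm is also at most $C\eta_k$. By \eqref{eq:J}, the sum in \eqref{eq:HS} is at most $C\delta^2+C_\delta/K$. Choose $\delta$ and then $K$.
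\end{proof}

Write $a_k(h)=\langle h,\cos2\pi k\cdot\rangle$ and $b_k(h)=\langle h,\sin2\pi k\cdot\rangle$ for $k\ge1$.

\begin{theorem}\label{th:tail}
\begin{enumerate}
\item[(a)] For every $P\in\cS$, the sequences $\lambda_k$ and $\nu_k$ in \eqref{eq:expansion}, the latter defined for all large $k$, are square summable. In particular, two laws in $\cS$ are twins if and only if they have the same $c$, $\bar q$ and $(\lambda_k)_{k\ge1}$.
\item[(b)] For every $q_0\in\cQ$ there is an integer $K$ such that
\[
\Psi_K(q)=\big(\bar q,\ (a_k(q),b_k(q))_{k\le K},\ (\lambda_k(q))_{k>K},\ (\nu_k(q))_{k>K}\big)
\]
is a $C^1$ diffeomorphism from a neighborhood of $q_0$ onto an open subset of $\R^{2K+1}\times\ell^2\times\ell^2$. Among symmetric laws with potential in this neighborhood, each is determined by its elbow curve and the $K$ numbers $a_1(q),\dots,a_K(q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
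By \eqref{eq:g},
\begin{equation}\label{eq:linear}
\big\langle h,g(k\,\cdot)-\tfrac1{120}\big\rangle=-\frac3{4\pi^4}\sum_{j\ge1}\frac{a_{jk}(h)}{j^4},\qquad
\langle h,g'(k\,\cdot)\rangle=\frac3{2\pi^3}\sum_{j\ge1}\frac{b_{jk}(h)}{j^3}.
\end{equation}
On square-summable sequences indexed by $k>K$, the map $(a_k)\mapsto(a_{jk})$ has norm at most one. Since $\sum_{j\ge2}j^{-3}<1/4$, both operators in \eqref{eq:linear} are invertible by a Neumann series. Let $\Lambda_K$ be the linear map obtained from $\Psi_K$ on replacing $\lambda_k,\nu_k$ by \eqref{eq:linear}. It is an isomorphism, and its norm and that of its inverse are bounded independently of $K$.

For (a), cover the segment from $0$ to $q$, which lies in $\cQ$, by finitely many balls from Lemma~\ref{lem:main}. Integrate the gradients along it, using \eqref{eq:HS}, \eqref{eq:linear} and $\lambda_k(0)=\nu_k(0)=0$. This proves square summability. Then $c$, $\bar q$ and $\lambda_k$ can be read off successively from \eqref{eq:expansion}.

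For (b), apply Lemma~\ref{lem:main} with $\epsilon\sup_K\|\Lambda_K^{-1}\|<1$. Each coordinate of $\Psi_K$ is $C^1$ on $U$, and the operator formed by the coordinate derivatives is within $\epsilon$ of $\Lambda_K$. This operator is norm continuous. Indeed, applying the lemma again at any point of $U$ makes all but finitely many rows of its difference from $\Lambda_K$ as small as we like in Hilbert--Schmidt norm, uniformly near that point. Thus $\Psi_K$ is $C^1$ with invertible derivative, and the inverse function theorem applies. For a symmetric law, $\tau=0$, every $b_k(q)$ vanishes, and $\nu_k=0$ for $k>K$ because the unique optimal partition is symmetric.
\end{proof}

Near a constant potential no auxiliary coordinates are needed. This is our principal result.

\begin{theorem}\label{th:local}
Let $q_0>-\pi^2$ be a constant. There is an open ball $U\subset\cQ$ centered at $q_0$ on which the optimal $k$-partition is unique for every $k$, and
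\[
\Phi(q)=\big(\bar q,\ (\lambda_k(q))_{k\ge1},\ (\nu_k(q))_{k\ge1}\big)
\]
is a $C^1$ diffeomorphism from $U$ onto an open subset of $\R\times\ell^2\times\ell^2$. Consequently, within the set of laws in $\cS$ whose potential lies in $U$:
\begin{enumerate}
\item[(a)] the sequences $(V_k)$ and $(R_k)$ together determine the law;
\item[(b)] two symmetric laws with the same elbow curve are equal, and every sequence $(V_k)$ of the form \eqref{eq:expansion}, with $c>0$ and $(\bar q,\lambda)$ close enough to $(q_0,\lambda(q_0))$ in $\R\times\ell^2$, is the elbow curve of a symmetric law;
\item[(c)] the twins of any given law form a $C^1$ manifold, with coordinates $\tau\in\R$ and $\nu$ in a nonempty open subset of $\ell^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the potential $q_0$, the integral of $y$ over a cell depends only on the length $l$ of the cell. Its derivative in $l$ is $\rho(l)^2$, where
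\[
\rho(l)=\frac{\tanh(l\sqrt{q_0}/2)}{\sqrt{q_0}}
\]
is the absolute slope of $y$ at either end. This is read as $l/2$ if $q_0=0$, and as $\tan(l\sqrt{-q_0}/2)/\sqrt{-q_0}$ if $q_0<0$. Both $\rho$ and $\rho'$ are positive on $(0,1]$. Hence $q_0$ is $k$-regular for every $k$, with nodes $i/k$.

Take $K$ from the proof of Theorem~\ref{th:tail}. By Lemmas~\ref{lem:regular} and~\ref{lem:main}, all optimal partitions are unique near $q_0$, and $\Phi$ is $C^1$ there. After reordering coordinates, $D\Phi(q_0)$ differs from the isomorphism $D\Psi_K(q_0)$ by an operator of finite rank. It therefore suffices to show that $D\Phi(q_0)$ is injective.

Since $\langle q_0,(y_k^2)'\rangle=0$, identity \eqref{eq:H} reads
\[
y_k'(1)^2-y_k'(0)^2=\langle q-q_0,(y_k^2)'\rangle .
\]
The function $(y_k^2)'$ depends continuously on $q$ in $L^2$. So at $q_0$,
\[
\nabla\lambda_k=k^4y_k^2-\frac1{120},\qquad\nabla\nu_k=\frac{k\,(y_k^2)'}{4y_k'(0)^2}.
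\]
Here $y_k^2$ has period $1/k$. On each cell it is symmetric and increases strictly up to the midpoint. Thus
\[
y_k(s)^2=\sum_{j\ge0}\gamma_{kj}\cos2\pi jks,\qquad\gamma_{k1}<0 .
\]
Suppose $D\Phi(q_0)h=0$, so that in particular $\bar h=0$. Let $h^+$ be the part of $h$ with frequencies greater than $K$. For $k>K$ both gradients are orthogonal to the frequencies $1,\dots,K$. Hence $D\Psi_K(q_0)h^+=0$, and $h^+=0$. If $h\neq0$, let $k\le K$ be its highest frequency. Then
\[
0=\langle h,y_k^2\rangle=\gamma_{k1}a_k(h),\qquad0=\langle h,(y_k^2)'\rangle=-2\pi k\gamma_{k1}b_k(h),
\]
a contradiction. The inverse function theorem now provides $U$.

By \eqref{eq:expansion}, knowing $(V_k)$ amounts to knowing $(c,\bar q,\lambda)$, and knowing $(R_k)$ amounts to knowing $(\tau,\nu)$. This gives (a) and (c). Reflection preserves $U$, fixes $(c,\bar q,\lambda)$, and changes the sign of $(\tau,\nu)$. By injectivity, a law is symmetric exactly when $(\tau,\nu)=0$. Since $\nu(q_0)=0$ and $\Phi(U)$ is open, (b) follows.
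\end{proof}

We can now answer the question about modality at the uniform law.

\begin{corollary}\label{cor:uniform}
For every $M$ there are laws in $\cS$, arbitrarily close to the uniform law on $[0,1]$, whose density has at least $M$ modes, whose unique split point is $1/2$, and for which
\[
V_k=\frac1{12k^2}\qquad\text{for every }k\ge1 .
\]
More precisely, the set $\{f>1\}$ has at least $M$ components.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:local} with $q_0=0$. Near $u\equiv1$, the twins of the uniform law form the manifold $c=1$, $\bar q=0$, $\lambda=0$. A variation $v$ of $u$ changes $c$ by $2\bar v$ and $q$ by $v''$. By \eqref{eq:linear}, it is tangent to the manifold exactly when $\bar v=0$ and $v''$ is odd about $1/2$. Equivalently, $v$ is odd about $1/2$.

By \eqref{eq:logit} and Lemma~\ref{lem:regular}, the split point is a $C^1$ function near $u\equiv1$ with nonzero derivative in $\tau$. So the twins with split point $1/2$ form a submanifold whose tangent space is a hyperplane in the space of odd functions. Take two smooth odd functions with disjoint supports, each changing sign at least $2M$ times. Some nontrivial linear combination $v$ of them lies in the hyperplane, and it too changes sign at least $2M$ times.

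The submanifold contains a curve $u_\epsilon=1+\epsilon v+o(\epsilon)$. The error is in $H^2$, hence uniform. For small $\epsilon>0$, the function $u_\epsilon-1$ changes sign at least $2M$ times. By \eqref{eq:u}, so does $f-1$.
\end{proof}

Large families of twins are typical throughout $\cS$.

\begin{theorem}\label{th:generic}
There is an open dense subset of $\cS$ such that, for each law $P$ in it, the twins of $P$ in some neighborhood of $P$ form an infinite-dimensional $C^1$ submanifold of $\cS$.
\end{theorem}

\begin{proof}
It suffices to find such a set of potentials inside each neighborhood from Theorem~\ref{th:tail}(b). Split the coordinates $\Psi_K$ into
\[
\xi=\big(\bar q,(\lambda_k)_{k>K}\big),\qquad\zeta=\big((a_k,b_k)_{k\le K},(\nu_k)_{k>K}\big).
\]
By Lemma~\ref{lem:regular}, the map $L=(\lambda_1,\dots,\lambda_K)$ is $C^1$ on an open dense subset of the neighborhood. The rank of $\partial_\zeta L$ is lower semicontinuous and at most $K$. It is therefore locally constant on a smaller open dense set.

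Near a point of that set, fix $\xi$. The constant rank theorem shows that the level set of $L$ is a $C^1$ submanifold of codimension at most $K$ in the infinite-dimensional space of $\zeta$. By Theorem~\ref{th:tail}(a), the nearby twins are obtained by fixing $c$ and $\xi$, keeping $\zeta$ on this level set, and leaving $\tau$ free.
\end{proof}

Finally we drop A1 and A2 and ask which sequences can occur. The exchange argument for convexity in part (a) below is classical (Dowker, 1944; Aggarwal, Schieber and Tokuyama, 1994). We repeat it to obtain strictness.

\begin{theorem}\label{th:range}
\begin{enumerate}
\item[(a)] Suppose $P$ has finite variance and a density that is positive and continuous on an open interval of full mass. Then $V_k\to0$, and $V_k-V_{k+1}$ is positive and strictly decreasing.
\item[(b)] Let $v_k\to0$, with $d_k=v_k-v_{k+1}$ positive and strictly decreasing. For all $p\in(0,1)$ and $\epsilon>0$ there is a law with atoms $x_0<x_1<\cdots$ such that $V_k=v_k$ for every $k$, the unique optimal $2$-partition separates $x_0$ from the rest, $P\{x_0\}=p$, and $P\{x_0,x_1\}>1-\epsilon$.
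\end{enumerate}
\end{theorem}

\begin{proof}
(a) The facts quoted after \eqref{eq:cross} remain valid, and finite variance gives $V_k\to0$. Let $W(a,b)$ and $m(a,b)$ be the cost and the mean of a cell. Then $\partial_bW=f(b)(b-m(a,b))^2$ decreases in $a$.

For $k\ge2$, let $(r_j)$ and $(t_j)$ be optimal partitions with $k-1$ and $k+1$ cells. Take the least $i\ge1$ with $t_{i+1}\le r_i$. Then $i\le k-1$ and $r_{i-1}<t_i$, so
\[
W(t_i,r_i)+W(r_{i-1},t_{i+1})\le W(r_{i-1},r_i)+W(t_i,t_{i+1}).
\]
Thus the $k$-partitions $(t_0,\dots,t_i,r_i,\dots,r_{k-1})$ and $(r_0,\dots,r_{i-1},t_{i+1},\dots,t_{k+1})$ have total cost at most $V_{k-1}+V_{k+1}$. Because $m(a,b)$ increases strictly in $b$, equations \eqref{eq:cross} determine a stationary partition, including its number of cells, from $t_1$. So the first of these two partitions is not stationary, and $2V_k<V_{k-1}+V_{k+1}$.

(b) Put $\epsilon_1=1-p$. For numbers $\epsilon_2,\epsilon_3,\ldots\in(0,1/2)$ to be chosen, with $\epsilon_2<\epsilon$, define
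\[
T_0=1,\quad T_j=\epsilon_jT_{j-1},\quad\pi_j=T_j-T_{j+1},\quad D_j=\Big(\frac{d_j}{(1-\epsilon_j)T_j}\Big)^{1/2}.
\]
Place mass $\pi_j$ at $x_j$, where $x_0=0$ and $x_j-x_{j-1}=D_j-\epsilon_{j+1}D_{j+1}$. Let
\[
e_j=\frac{\pi_{j-1}\pi_j}{\pi_{j-1}+\pi_j}(x_j-x_{j-1})^2 .
\]
With $\epsilon_1,\dots,\epsilon_j$ fixed, letting $\epsilon_{j+1}\to0$ gives $x_j-x_{j-1}\to D_j$ and $e_j\to d_j$. We can therefore choose the $\epsilon_{j+1}$ successively so that
\begin{equation}\label{eq:ej}
x_j>x_{j-1},\qquad e_j>d_j-2^{-j}\min_{i\le j}(d_i-d_{i+1}).
\end{equation}

The sum $\sum_{l\ge j}T_l(x_l-x_{l-1})$ telescopes to $T_jD_j$, so $E(X\mid X\ge x_j)=x_{j-1}+D_j$. Separating $x_{j-1}$ from the atoms to its right thus adds $(1-\epsilon_j)T_jD_j^2=d_j$ to the between-cluster variance. The successive conditional means form a martingale that is bounded in $L^2$ and converges to $X$. Hence the partition $\{x_0\},\dots,\{x_{k-2}\},\{x_{k-1},x_k,\dots\}$ has cost $\sum_{j\ge k}d_j=v_k$.

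Any other partition into $k$ blocks of consecutive atoms is given by a set $A\ne\{1,\dots,k-1\}$ of $k-1$ cuts, where cut $j$ separates $x_{j-1}$ from $x_j$. Assemble each block from left to right. If $j\notin A$, then $x_j$ joins a group of mass at least $\pi_{j-1}$ and mean at most $x_{j-1}$, which raises the cost by at least $e_j$.

Let $i<k$ be the least index outside $A$. The $n$th index outside $A$ is at most $k+n-1$, so $\sum_{j\notin A}d_j\ge v_k+d_i-d_k$. By \eqref{eq:ej}, the cost is at least
\[
\sum_{j\notin A}e_j>v_k+(d_i-d_k)-(d_i-d_{i+1})\ge v_k .
\]
Nearest-center partitions consist of at most $k$ blocks of consecutive atoms, and refining a partition cannot raise its cost. So $V_k=v_k$, with a unique optimal partition.
\end{proof}

In particular, the normal law has a discrete twin with split point $1/2$ that puts more than $99.9\%$ of its mass on two points.

\subsection{Verification in Closed Form}

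The invariance under tilting can be checked directly. Under $x=\sin\varphi$, the measure $(1-x^2)^{-3/2}dx$ becomes $\sec^2\varphi\,d\varphi$. A cell $a<\varphi<b$ then has cost
\[
\tan b-\tan a-(b-a)-\frac{(\sec b-\sec a)^2}{\tan b-\tan a}=2\tan\frac{b-a}2-(b-a).
\]
Normalize this measure on $[-1/2,1/2]$ and on $[0,\sqrt3/2]$. Both laws have $q=-\pi^2/9$, and
\[
V_k=\frac1Z\Big(2k\tan\frac\pi{6k}-\frac\pi3\Big),
\]
with $Z=2/\sqrt3$ and $Z=\sqrt3$ respectively. They are twins once scaled to equal variance. The first density is U-shaped, with split point $1/2$. The second is increasing, with split point $1/3$.

\subsection{An Example: Deep Modes with a Monotone Twin}

Fix $L,\epsilon>0$ and put $z=\log(\epsilon+p)$. Consider the law in $\cS$ whose density at its $p$th quantile is $\exp\{L\sin(z/L)\}$. The ratio of its peaks to its valleys is $e^{2L}$, and the number of peaks tends to infinity as $\epsilon\to0$.

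Since $p(s)=c\int_0^su^{-2}$, the function $(\epsilon+p)u$ solves the same equation $u''=qu$. A multiple of it therefore defines a twin. By \eqref{eq:u}, the density of this twin at the point with coordinate $s$ is proportional to $\exp\{L\sin(z/L)-3z\}$, which is strictly decreasing. So a monotone density can share its elbow curve with one that has any number of arbitrarily deep modes. Most of these modes carry little mass.

\section{Discussion}\label{sec:disc}

Near the uniform law, the elbow curve records, to first order, the cosine coefficients of the potential and none of the sine coefficients. The margin ratios supply the rest. The split point adds a single number, which by Corollary~\ref{cor:tilt} can be changed at will without changing any cost. By Corollary~\ref{cor:uniform}, no function of the population costs and the split point separates the uniform law from all multimodal laws in $\cS$.

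These are statements about population values. We do not claim that the sample costs of two twins have the same distribution. Nor do the results prevent the costs from revealing clusters in a restricted model, such as a well-separated mixture. The modes in Corollary~\ref{cor:uniform} are shallow, and the laws in Theorem~\ref{th:range}(b) rely on remote atoms of small mass.

The identification in Theorem~\ref{th:local} is local, and we have not estimated the radius of $U$. We do not know whether $(V_k)$ and $(R_k)$, when defined, determine a law throughout $\cS$, or whether the conclusion of Theorem~\ref{th:generic} holds for every member of $\cS$. Unbounded supports, including the normal case, lead to singular potentials and would need a different version of Lemma~\ref{lem:main}.

\end{document}
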